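# Exact minimax error at prescribed difficulty for inverse estimation in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of $x$ from at most $n$ linear functionals of $y_\delta=Ax+\delta\xi$ is considered. Here $\xi$ is Gaussian white noise, $x$ lies in a ball of a Hilbert scale of Sobolev type, and $A$ has a finite degree of ill-posedness along this scale. We determine the exact asymptotics of the minimax error over all randomized, sequential and nonlinear methods, as $n\to\infty$ and $\delta\to0$ at any relative speed. No commutation between $A^*A$ and the generator of the scale is assumed. A two-stage method, whose functionals depend on $A$, attains the exact constant without knowing the smoothness or the radius of the ball. Its expected number of functionals exceeds the optimal order by at most an arbitrarily slowly growing factor. Explicit constants are given for Abel's equation.

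*Key words and phrases.* Ill-posed problems, optimal difficulty, Pinsker constant, randomized design, sharp adaptation.

## 1. Introduction

Let $A$ be a bounded linear operator between real separable Hilbert spaces $X$ and $Y$. An element $x\in X$ is to be recovered from
$$y_\delta=Ax+\delta\xi, \tag{1.1}$$
where $\xi$ is Gaussian white noise and $0<\delta\le1$. Only finitely many numbers
$$(y_\delta,\varphi_i),\qquad i=1,\dots,n, \tag{1.2}$$
can be recorded. The family $\varphi_1,\dots,\varphi_n\in Y$ is called the design and $n$ the difficulty. All observations involve the same realization of $\xi$, so repeating one of them gains nothing.

Mathé and Pereverzev (1999) studied this problem for $x$ in a ball $X_\mu^R$ of a Hilbert scale and for operators with degree of ill-posedness $a$. They measured the performance of linear estimators with fixed designs by
$$\Delta_{n,\delta}^2:=\inf_{\operatorname{rank}G\le n}\ \sup_{x\in X_\mu^R}\mathbf E\|Gy_\delta-x\|^2 .$$
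Put
$$b:=a+\tfrac12,\qquad n_*:=\delta^{-1/(\mu+b)},\qquad \nu:=\min\{n,n_*\}. \tag{1.3}$$
For white noise, their Theorem 3.1 shows that a discretized Tikhonov estimator, tuned to $\mu$, has error $O(n_*^{-\mu})$ at a difficulty of order $n_*$. Their Theorem 4.1 gives $\Delta_{n,\delta}\ge c\nu^{-\mu}$ when $A^*A$ commutes with the generator of the scale. Further results on the order of precision and difficulty, and on adaptive parameter choice, are in Mathé and Pereverzev (2001, 2006, 2017).

Exact constants are known at the two ends of this problem. For complete data and commuting operators they were found by Pinsker (1980) and attained adaptively by Cavalier and Tsybakov (2002). Without commutation, Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) bound the complete-data minimax risk up to a logarithmic and a constant factor, respectively. For noise-free data, Novak (1992) found the optimal linear randomized methods. Pinsker's bound has also been extended to other budgets. Zhu and Lafferty (2018) limit the number of bits that encode the estimator, and Belitser (2015) distributes independent repeated measurements over the coordinates.

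Unknown smoothness creates a further obstacle, because $n_*$ depends on $\mu$. Blanchard, Hoffmann and Reiß (2018) showed that a stopping rule which reads the singular coefficients one after another cannot adapt to $\mu$. If it is also given the norm of the complete residual, it adapts only over a restricted range.

Let $e_{n,\delta}$ be the minimax error over all randomized sequential methods of difficulty at most $n$. Under assumptions (2.1) and (2.2) below we prove the following.

1. As $n\to\infty$ and $\delta\to0$, we have $e_{n,\delta}^2\sim\rho_n$, where $\rho_n$ is the value of the concave maximization problem (2.5). The relative remainder is $O(\nu^{-\mu/(5\mu+5a)})$ (Theorems 3.1 and 4.1).
2. For $n\ge c_0n_*$, with a suitable constant $c_0$, we have $\Delta_{n,\delta}^2=\rho_n=\rho_\infty$. Thus a difficulty of order $n_*$ already yields the exact constant of the complete-data problem (Theorem 3.1).
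3. For each budget $n$, one method attains $(1+o(1))\rho_n$ on every fixed ball $X_\mu^R$, $\mu,R>0$. Even if $n=\infty$, its expected difficulty exceeds $n_*$ by at most a factor that may grow arbitrarily slowly (Theorem 3.2).

These results sharpen the white noise part of the theorems of Mathé and Pereverzev. We do not treat their Hilbert space valued noise. Unlike theirs, our designs depend on $A$. We count observations and not arithmetic operations, and the adaptive method is not tuned for moderate $n$.

Several tools are borrowed. They are Pinsker's Gaussian priors, the reduced-rank Wiener filter (Scharf (1991)), the mixing of designs (Novak (1992)), unbiased risk estimation, and the estimation of quadratic forms by random probes (Girard (1989)).

## 2. Setup

The Hilbert scale is generated by a self-adjoint operator $L$ with an orthonormal basis of eigenvectors,
$$Lf_k=l_kf_k,\qquad 0<l_1\le l_2\le\dots,\qquad l_k\asymp k. \tag{2.1}$$
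We write $\|x\|_s:=\|L^sx\|$ and $X_\mu^R:=\{x:\|x\|_\mu\le R\}$, where $\mu,R>0$. For the operator we assume that, with some $a\ge0$ and $d,D>0$,
$$d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X. \tag{2.2}$$
Both assumptions are in force throughout. The letter $c$ denotes positive constants that may change from line to line. They depend at most on $\mu,R,a,d,D$ and $(l_k)$.

*Remark 2.1.* Mathé and Pereverzev (1999) require (2.2) in every space of the scale, whereas we need it in one. The condition survives multiplication of $A$ from the left by any isomorphism of $Y$, so it does not tie the eigenvectors of $A^*A$ to the $f_k$.

Let $P_m$ be the orthogonal projector onto $V_m:=\operatorname{span}\{f_1,\dots,f_m\}$, and put $u_m:=l_m^a/d$. Then
$$\|P_mx\|\le u_m\|Ax\|,\qquad \|A(I-P_m)\|\le Dl_{m+1}^{-a},\qquad \|(I-P_m)x\|\le l_{m+1}^{-\mu}\|x\|_\mu. \tag{2.3}$$
By the first inequality, the map $Ax\mapsto P_mx$ extends to an operator $U_m:Y\to V_m$ that vanishes on $(AX)^\perp$. It satisfies
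$$U_mA=P_m,\qquad \|U_m\|\le u_m,\qquad P_mU_M=U_m\quad(m\le M). \tag{2.4}$$

A *method of difficulty at most $n$* makes $N\le n$ observations (1.2). Each $\varphi_i$, the decision to stop, and the output $\hat x$ may depend measurably on the earlier observations and on an auxiliary random element independent of $\xi$. We put
$$e_{n,\delta}^2:=\inf_{\hat x}\sup_{x\in X_\mu^R}\mathbf E\|\hat x-x\|^2,$$
where the infimum runs over all such methods. For $n=\infty$ all of $y_\delta$ may be used.

Let $\mathcal C_M=\mathcal C_M(\mu,R)$ be the set of operators $C\ge0$ with $C=P_MCP_M$ and $\operatorname{tr}(L^{2\mu}C)\le R^2$, and let $\mathcal C:=\bigcup_M\mathcal C_M$. With eigenvalues $\lambda_j(\cdot)$ in decreasing order, define
$$K_C:=CA^*(ACA^*+\delta^2I)^{-1}AC,\qquad r_n(C):=\operatorname{tr}C-\sum_{j\le n}\lambda_j(K_C),$$
$$\rho_n=\rho_n(\mu,R,\delta):=\sup_{C\in\mathcal C}r_n(C). \tag{2.5}$$

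We use three facts on Gaussian variables.

- **(G1)** If $z$ is a Gaussian vector with arbitrary mean, then $\mathbf E\|z\|^4\le3(\mathbf E\|z\|^2)^2$. This follows from the scalar case by Minkowski's inequality.
- **(G2)** If $T$ has finite rank and $Z=\|w+T\xi\|^2$, then $\operatorname{Var}Z\le4\|T\|^2\,\mathbf EZ$. This is the Gaussian Poincaré inequality.
- **(G3)** If $Z$ is a polynomial of degree at most two in jointly Gaussian variables, then $\mathbb P(|Z-\mathbf EZ|>t\sqrt{\operatorname{Var}Z})\le e^{-ct}$ for $t\ge2$, with an absolute $c$. See Janson (1997), Theorem 6.7.

## 3. Randomly projected Tikhonov regularization in Hilbert scales

### 3.1. Description of the method

If $G:Y\to X$ has rank at most $n$, then $Gy_\delta$ can be computed from $n$ observations. Its risk at $x$ is $F(G,x\otimes x)$, where
$$F(G,C):=\operatorname{tr}\big((I-GA)C(I-GA)^*\big)+\delta^2\|G\|_{HS}^2 .$$
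For $C\in\mathcal C$ put
$$S:=ACA^*+\delta^2I,\qquad G_C:=CA^*S^{-1},\qquad \Sigma_C:=C-K_C.$$
The operator $G_C$ is Tikhonov regularization on the range of $C$ with penalty $\delta^2\|C^{-1/2}v\|^2$. Our building blocks are the operators $\Pi G_C$, where $\Pi$ projects orthogonally onto $n$ leading eigenvectors of $K_C$.

With $H:=\delta^{-2}A^*A$, Woodbury's formula and completion of the square give
$$\Sigma_C=(I+CH)^{-1}C=C(I+HC)^{-1}, \tag{3.1}$$
$$(\Sigma_Cv,v)=\min_{g\in Y}\big\{\|C^{1/2}(v-A^*g)\|^2+\delta^2\|g\|^2\big\}. \tag{3.2}$$

**Lemma 3.1.** *Let $C\in\mathcal C$ and $1\le m\le n\le\infty$.*

*(a) We have*
$$r_n(C)=\operatorname{tr}\Sigma_C+\sum_{j>n}\lambda_j(K_C)=\min_{\operatorname{rank}G\le n}F(G,C).$$
*The minimum is attained at $\Pi G_C$, and for $n=\infty$ only at $G_C$. In particular $r_n$ is concave, $r_n(\alpha C)\ge\alpha r_n(C)$ for $0\le\alpha\le1$, and $r_n(\alpha C)\le\alpha r_n(C)$ for $\alpha\ge1$.*

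*(b) We have $\lambda_j(K_C)\le cj^{-2\mu-1}$, $\ \|\Sigma_C\|\le c\delta^{2\mu/(\mu+a)}$ and*
$$0\le\rho_m-\rho_n\le c\sum_{m<j\le n}j^{-2\mu-1}.$$

*(c) We have $c^{-1}\nu^{-2\mu}\le\rho_n\le\Delta_{n,\delta}^2\le c\nu^{-2\mu}$.*

*Proof.* (a) Expanding the square shows that
$$F(G,C)=\operatorname{tr}\Sigma_C+\|(G-G_C)S^{1/2}\|_{HS}^2 .$$
Since $G_CSG_C^*=K_C$, the Eckart–Young theorem gives the minimum and the minimizer. The remaining claims hold because $F(G,\cdot)$ is affine with $F(G,0)\ge0$.

(b) The operator $Z:=L^\mu CL^\mu$ has trace at most $R^2$. With $i=\lceil j/2\rceil$, Ky Fan's inequality for singular values of products gives
$$\lambda_j(K_C)\le\lambda_{2i-1}(C)\le l_i^{-2\mu}\lambda_i(Z)\le R^2l_i^{-2\mu}/i .$$
This proves the first claim, and the third follows from it. For a unit vector $v$, insert $g=U_k^*v$ into (3.2). Since $A^*g=P_kv$, we obtain $\|\Sigma_C\|\le R^2l_{k+1}^{-2\mu}+\delta^2u_k^2$. Now take $k=\lceil\delta^{-1/(\mu+a)}\rceil$.

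(c) Each $C\in\mathcal C$ is a convex combination of operators $x\otimes x$ with $x\in X_\mu^R$, as one sees by diagonalizing $Z$. Hence (a) gives $\rho_n\le\Delta_{n,\delta}^2$. The estimator $U_ky_\delta$ with $k=\lfloor\nu\rfloor$ has risk at most $R^2l_{k+1}^{-2\mu}+\delta^2u_k^2k\le c\nu^{-2\mu}$.

For the lower bound let $Q=P_{2k}-P_k$ and $C=sQ$ with $s=R^2/(kl_{2k}^{2\mu})$. On the range of $Q$ we have $\Sigma_C=(s^{-1}+QHQ)^{-1}$. Therefore
$$r_n(C)\ge(k-n)s\qquad\text{and}\qquad r_n(C)\ge\frac{k}{s^{-1}+\delta^{-2}D^2l_k^{-2a}} .$$
With $k=2n$ the first bound is of order $n^{-2\mu}$. With $k=\lceil n_*\rceil$ the second is of order $n_*^{-2\mu}$. ∎

### 3.2. Estimate of the risk for known smoothness

Let $\mathcal G_{M,n}$ be the compact set of all $G:Y\to V_M$ that vanish on $(AV_M)^\perp$ and satisfy $\operatorname{rank}G\le n$ and $\|G\|\le u_M$. Put $\rho_n^M(\mu,R):=\max_{C\in\mathcal C_M}r_n(C)$.

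**Lemma 3.2.** *There is a finitely supported probability measure $\pi=\pi(M,n,\mu,R)$ on $\mathcal G_{M,n}$ such that*
$$\int F(G,C)\,d\pi(G)\le\rho_n^M(\mu,R),\qquad C\in\mathcal C_M. \tag{3.3}$$
*If $P_Mx\in X_\mu^R$, then*
$$\Big(\int\mathbf E\|Gy_\delta-x\|^2d\pi(G)\Big)^{1/2}\le\rho_n^M(\mu,R)^{1/2}+\Big(1+\frac Dd\Big)\|(I-P_M)x\|. \tag{3.4}$$

*Proof.* Let $C\in\mathcal C_M$. The operator $G_C$ maps into $V_M$ and vanishes on $(AV_M)^\perp$. Since $AG_C=ACA^*S^{-1}$ is a contraction, (2.3) gives $\|G_C\|\le u_M$. Hence $\Pi G_C\in\mathcal G_{M,n}$, and $r_n(C)=\min_{\mathcal G_{M,n}}F(\cdot,C)$.

The affine functions $F(G,\cdot)$ on $\mathcal C_M$, $G\in\mathcal G_{M,n}$, form a compact subset of a finite-dimensional space. Its convex hull is compact and consists of finite mixtures. Von Neumann's minimax theorem, applied to this hull and to $\mathcal C_M$, gives (3.3).

To prove (3.4), write
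$$Gy_\delta-x=\big[G(AP_Mx+\delta\xi)-P_Mx\big]+(GA-I)(I-P_M)x .$$
Apply (3.3) to the first term. For the second, (2.3) gives $\|GA(I-P_M)\|\le D/d$. ∎

**Theorem 3.1.** *Let (2.1) and (2.2) hold. Then $e_{n,\delta}^2\le\rho_n$ for all $n$ and $\delta$. Moreover, there is a constant $c_0$, independent of $\delta$, such that*
$$\Delta_{n,\delta}^2=\rho_n=\rho_\infty\qquad\text{whenever } n\ge c_0n_* .$$

*Proof.* The first assertion follows from (3.4) by letting $M\to\infty$.

For the second, fix $M$, let $C$ maximize $r_\infty$ on $\mathcal C_M$, and put $G=G_C$. By (3.3) and the uniqueness in Lemma 3.1(a), the measure $\pi(M,\infty,\mu,R)$ is the point mass at $G$. So $C$ maximizes $F(G,\cdot)$ on $\mathcal C_M$. Let
$$t:=\max\{\|(I-GA)x\|:\ x\in V_M,\ \|x\|_\mu=1\}.$$
The quadratic form $t^2\|x\|_\mu^2-\|(I-GA)x\|^2$ is nonnegative on $V_M$. By the maximality of $C$, its trace against $C$ is zero. Hence the form vanishes on the range of $C$. Lemma 3.1(c) also gives
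$$\|G\|_{HS}^2\le\delta^{-2}\rho_\infty\le cn_*^{2b}. \tag{3.5}$$

Suppose that $\operatorname{rank}C>2m$ for an integer $m\ge n_*$. Then the range of $C$ contains some $x\ne0$ such that $x\perp V_m$ and $Ax$ is orthogonal to $m$ leading right singular vectors of $G$. By (2.3) and (3.5),
$$t\|x\|_\mu=\|(I-GA)x\|\le\big(1+m^{-1/2}\|G\|_{HS}\,Dl_{m+1}^{-a}\big)\|x\|\le cm^{-\mu}\|x\|_\mu .$$
So there is a constant $\alpha\in(0,1/2]$ such that $j=\lfloor\alpha m\rfloor$ either vanishes or satisfies $tl_{2j}^\mu\le1/2$. In the latter case
$$\|GAv\|\ge\tfrac12\|v\|\ge cj^a\|Av\|,\qquad v\in V_{2j}\ominus V_j,$$
whence $\|G\|_{HS}^2\ge cj^{2b}$. In view of (3.5), both cases give $m\le cn_*$.

Thus $\operatorname{rank}G\le\operatorname{rank}C\le c_0n_*$, with $c_0$ independent of $M$. For $n\ge c_0n_*$, letting $M\to\infty$ in (3.4) yields $\Delta_{n,\delta}^2\le\rho_\infty$. On the other hand $\rho_\infty\le\rho_n\le\Delta_{n,\delta}^2$. ∎

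### 3.3. Estimate of the selection error

We now drop the knowledge of $\mu$ and $R$. We draw a candidate design for each point of a grid of balls, compare the candidates by means of a few random probes, and then observe only the winner.

Given a budget $n\le\infty$, put
$$\bar n:=\min\{n,\lfloor\delta^{-1/b}\rfloor\},\qquad h:=\log\bar n,\qquad q:=\lceil h^8\rceil,\qquad n':=\bar n-\lceil h^{16}\rceil .$$
We assume that $\bar n$ exceeds a large absolute constant, and fix $\varepsilon\in[1/h,1]$.

Let $\mathcal M$ be the set of powers of two in $[h^8,h\bar n]$. Let $\mathcal I$ be the set of triples $i=(M_i,\mu_i,R_i)$, where $M_i\in\mathcal M$ and $\mu_i,R_i$ are positive multiples of $h^{-2}$ not exceeding $h$. Then $|\mathcal M|\le2h$ and $|\mathcal I|\le2h^7$.

Independently of each other and of $\xi$, draw operators $G_i$ from $\pi(M_i,n',\mu_i,R_i)$ and standard Gaussian vectors $g_1,\dots,g_q$ in $V_{\max\mathcal M}$. For $T:Y\to V_{\max\mathcal M}$ the quantity
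$$[T]:=\frac1q\sum_{s=1}^q(y_\delta,T^*g_s)^2$$
estimates $\|Ty_\delta\|^2$ from $q$ observations.

*First stage.* With $v_M:=\delta^2u_M^2M$ and $p_i:=\varepsilon v_{M_i}$, compute
$$\Lambda_i:=[G_i-U_{M_i}]+\sum_{M\in\mathcal M,\ M>M_i}[U_M-U_{M/2}]+2\delta^2\operatorname{tr}(U_{M_i}^*G_i)+p_i . \tag{3.6}$$
This takes at most $q(|\mathcal I|+|\mathcal M|)\le h^{16}$ observations.

*Second stage.* Let $\hat\imath$ minimize $\Lambda_i$, and compute $\hat x:=G_{\hat\imath}y_\delta$.

The total number of observations satisfies
$$N\le h^{16}+\min\{n',M_{\hat\imath}\}\le\bar n\le n. \tag{3.7}$$

**Lemma 3.3.** *Fix $x\in X$ and the operators $G_i$, and put $\mathcal R_i:=F(G_i,x\otimes x)$. There is an event $\Omega_0$ of probability at least $1-e^{-ch^2}$ on which*
$$\max\{\|\hat x-x\|^2,\ p_{\hat\imath}\}\le(1+c/h)\min_{j\in\mathcal I}(\mathcal R_j+p_j).$$
*Here the constants are absolute.*

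*Proof.* For $M\in\mathcal M$ with $M\ge M_i$, put
$$B_{iM}:=\|(G_i-U_M)y_\delta\|^2,\qquad \hat B_{iM}:=[G_i-U_{M_i}]+\sum_{M'\in\mathcal M,\ M_i<M'\le M}[U_{M'}-U_{M'/2}].$$
By (2.4), the operators in $\hat B_{iM}$ have mutually orthogonal ranges. Hence $B_{iM}$ is obtained from $\hat B_{iM}$ by replacing each $[T]$ with $\|Ty_\delta\|^2$.

Since $U_My_\delta=P_Mx+\delta U_M\xi$ and $G_iy_\delta\in V_M$, we have
$$\mathbf EB_{iM}\le2\mathcal R_i+2v_M. \tag{3.8}$$
Expanding the square and using $U_M^*G_i=U_{M_i}^*G_i$, we also find
$$\mathbf EB_{iM}+2\delta^2\operatorname{tr}(U_{M_i}^*G_i)=\mathcal R_i+\mathbf E\|U_My_\delta\|^2-\|x\|^2. \tag{3.9}$$

Apply (G3) with $t=h^2$ to all $B_{iM}$, to all $\|G_iy_\delta-x\|^2$ and, conditionally on $\xi$, to all $[T]$ in (3.6). These are at most $h^9$ variables. Let $\Omega_0$ be the event that none of them deviates from its mean by more than $h^2$ standard deviations. It has the asserted probability.

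Given $\xi$, the variable $[T]$ has standard deviation $\sqrt{2/q}\,\|Ty_\delta\|^2$. So on $\Omega_0$
$$|\hat B_{iM}-B_{iM}|\le\sqrt2\,h^{-2}B_{iM}.$$
Next let $Z=\|w+\delta T\xi\|^2$ with $\|T\|\le2u_M$. Then (G2) and $M\ge h^8$ give
$$h^2\sqrt{\operatorname{Var}Z}\le h^{-2}\,\mathbf EZ+4h^6\delta^2u_M^2\le h^{-2}(\mathbf EZ+4v_M).$$
Together with (3.8), this shows that on $\Omega_0$
$$|\hat B_{iM}-\mathbf EB_{iM}|\le ch^{-2}(\mathcal R_i+v_M),\qquad \|G_iy_\delta-x\|^2\le\mathcal R_i+ch^{-2}(\mathcal R_i+v_{M_i}). \tag{3.10}$$

Now fix $i,j$ and let $M=\max\{M_i,M_j\}$. The terms of (3.6) that belong to levels above $M$ cancel in $\Lambda_i-\Lambda_j$. Moreover $v_M\le h(p_i+p_j)$, because $\varepsilon\ge1/h$. Hence (3.9) and (3.10) yield
$$\big|\Lambda_i-\Lambda_j-(\mathcal R_i+p_i)+(\mathcal R_j+p_j)\big|\le\frac ch(\mathcal R_i+p_i+\mathcal R_j+p_j).$$
Since $\Lambda_{\hat\imath}\le\Lambda_j$, it follows that $\mathcal R_{\hat\imath}+p_{\hat\imath}\le(1+c/h)(\mathcal R_j+p_j)$. The second bound in (3.10) completes the proof. ∎

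### 3.4. Parameter choice and convergence rates

**Theorem 3.2.** *Let (2.1) and (2.2) hold, and let $\hat x$ be the method of Section 3.3, which does not depend on $\mu$ or $R$. For all $\mu,R>0$ there are $c$, $n_0$ and $\delta_0$ with the following property. If $n_0\le n\le\infty$, $\delta\le\delta_0$ and $1/h\le\varepsilon\le1$, then $N\le n$ and*
$$\sup_{x\in X_\mu^R}\mathbf E\|\hat x-x\|^2\le\big(1+c\,\varepsilon^{\mu/(\mu+2b)}\big)\rho_n(\mu,R,\delta), \tag{3.11}$$
$$\sup_{x\in X_\mu^R}\mathbf EN\le c\,\varepsilon^{-1/(2b)}\,\delta^{-1/(\mu+b)}. \tag{3.12}$$

*Proof.* For small $\delta$ we have $\bar n^{b/(\mu+b)}\le\nu\le\bar n$. In particular $\rho_n\ge c\bar n^{-2\mu}$. By Lemma 3.1(b),
$$\rho_{n'}-\rho_n\le ch^{16}\bar n^{-2\mu-1}+c\bar n^{-2\mu}\mathbf 1_{\{\bar n<n\}} .$$
If $\bar n<n$, then $\nu\le(\bar n+1)^{b/(\mu+b)}$. So in all cases Lemma 3.1(c) gives
$$\rho_{n'}\le(1+c/h)\rho_n. \tag{3.13}$$

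We next choose a good candidate. Let $M$ be the power of two with
$$\varepsilon^{-1/(\mu+2b)}\nu\le M<2\varepsilon^{-1/(\mu+2b)}\nu .$$
Since $\mu+2b>1$ and $\varepsilon\ge1/h$, we have $M\in\mathcal M$ for large $\bar n$. Take a grid value $\mu'$ with $|\mu'-\mu|\le h^{-2}$. Because $|\log l_k|\le ch$ for $k\le M$, the norms $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$ agree on $V_M$ up to a factor $\omega=1+c/h$. Take a grid value $R'\in[\omega R,\omega R+h^{-2}]$, and put $j=(M,\mu',R')$. Then
$$P_MX_\mu^R\subset X_{\mu'}^{R'},\qquad \mathcal C_M(\mu',R')\subset(1+c/h)\,\mathcal C_M(\mu,R).$$
Lemma 3.1(a) and (3.13) therefore give $\rho_{n'}^M(\mu',R')\le(1+c/h)\rho_n$.

Write $\zeta:=\varepsilon^{\mu/(\mu+2b)}\ge1/h$, and let $x\in X_\mu^R$. Since $\delta^2\nu^{2b}\le\nu^{-2\mu}\le c\rho_n$, we have
$$\|(I-P_M)x\|\le c\zeta\rho_n^{1/2},\qquad p_j\le c\varepsilon\delta^2M^{2b}\le c\zeta\rho_n .$$
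Averaging over $G_j$ by means of (3.4), we obtain
$$\mathbf E(\mathcal R_j+p_j)\le(1+c\zeta)\rho_n. \tag{3.14}$$
By Lemma 3.3, this bounds the contribution of $\Omega_0$ to the risk as required in (3.11).

For the complement, note that $\|G_i\|\le u_{M_i}$ implies $\mathcal R_i\le c(h\bar n)^{2b}$ for all $i$. The Cauchy–Schwarz inequality and (G1) give
$$\mathbf E\|\hat x-x\|^2\mathbf 1_{\Omega_0^c}\le c\,|\mathcal I|\,(h\bar n)^{2b}\,\mathbb P(\Omega_0^c)^{1/2}\le c\rho_n/h,$$
because $e^{-ch^2}$ decays faster than any power of $\bar n$. This proves (3.11).

If $n\le n_*$, then (3.12) follows from (3.7). Otherwise $\rho_n\le c\delta^2n_*^{2b}$. Since $p_{\hat\imath}\ge c\varepsilon\delta^2M_{\hat\imath}^{2b}$, Lemma 3.3 and (3.14) yield
$$\mathbf EM_{\hat\imath}^{2b}\mathbf 1_{\Omega_0}\le cn_*^{2b}/\varepsilon .$$
As $2b\ge1$, Jensen's inequality gives $\mathbf EM_{\hat\imath}\mathbf 1_{\Omega_0}\le c\varepsilon^{-1/(2b)}n_*$. Finally $h^{16}+\bar n\,\mathbb P(\Omega_0^c)\le cn_*$, and (3.12) follows from (3.7). ∎

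## 4. Lower bounds for $e_{n,\delta}$

We show that no method improves on $\rho_n$ asymptotically. Put $\theta:=\mu/(\mu+a)$.

**Theorem 4.1.** *Let (2.1) and (2.2) hold. Then, for $1\le n\le\infty$ and $0<\delta\le1$,*
$$e_{n,\delta}^2\ge\big(1-c\nu^{-\theta/5}\big)\rho_n .$$

A Gaussian prior with a nearly optimal covariance need not concentrate on the ball. The next lemma removes the directions responsible for this at negligible cost.

**Lemma 4.1.** *For $C\in\mathcal C$ and $k\in\mathbb N$ there is $C'\in\mathcal C$ with*
$$\|L^\mu C'L^\mu\|\le R^2/k,\qquad r_n(C')\ge r_n(C)-ck\nu^{-2\mu-\theta}.$$

*Proof.* Replace the $k$ largest eigenvalues of $L^\mu CL^\mu$ by zero, and call the result $L^\mu C'L^\mu$. The norm bound holds, and $C-C'\ge0$ has rank at most $k$.

By (3.2) we have $\Sigma_C\ge\Sigma_{C'}$. By (3.1),
$$\Sigma_C-\Sigma_{C'}=(I+CH)^{-1}(C-C')(I+HC')^{-1},$$
which has rank at most $k$. Hence $\operatorname{tr}\Sigma_C\le\operatorname{tr}\Sigma_{C'}+k\|\Sigma_C\|$.

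Furthermore $K_C\le K_{C'}+(C-C')$, so Weyl's inequality gives $\lambda_{j+k}(K_C)\le\lambda_j(K_{C'})$. With Lemma 3.1(a) we obtain
$$r_n(C)\le r_n(C')+k\|\Sigma_C\|+k\lambda_{n+1}(K_C),$$
where the last term is absent for $n=\infty$. It remains to apply Lemma 3.1(b), noting that $\delta^{2\mu/(\mu+a)}=n_*^{-2\mu-\theta}$ and $\theta\le1$. ∎

*Proof of Theorem 4.1.* Let $C,C',k$ be as in the lemma, and put $\alpha=k^{-1/4}$ and $C''=(1-\alpha)C'$. Give $x$ the prior $N(0,C'')$. Then $\|x\|_\mu^2$ has mean at most $(1-\alpha)R^2$ and variance at most $2R^4/k$. By Chebyshev's inequality, the event $B=\{x\in X_\mu^R\}$ satisfies $\mathbb P(B^c)\le2\alpha^2$.

Consider any method of difficulty at most $n<\infty$. By Gram–Schmidt orthogonalization, and by adding observations if necessary, we may assume that it uses exactly $n$ orthonormal design elements. Let $\mathcal F$ be generated by its observations and its auxiliary random element.

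We use the standard argument for Gaussian priors, see Plaskota (1996). Each $(\xi,\varphi_i)$ is standard normal given $x$ and the past. So the likelihood is proportional to
$$\prod_{i=1}^n\exp\Big(-\frac{\big((y_\delta,\varphi_i)-(Ax,\varphi_i)\big)^2}{2\delta^2}\Big),$$
exactly as if the realized design had been fixed in advance. The law of $x$ given $\mathcal F$ is therefore Gaussian. The trace of its covariance is the Bayes risk of a linear estimator of rank at most $n$. By Lemma 3.1(a),
$$W:=\mathbf E\big(\|\hat x-x\|^2\,\big|\,\mathcal F\big)\ge r_n(C'').$$
The same holds for $n=\infty$, where the posterior covariance given all data is $\Sigma_{C''}$.

By (G1) and the Cauchy–Schwarz inequality,
$$\mathbf E\big(\|\hat x-x\|^2\mathbf 1_B\,\big|\,\mathcal F\big)\ge W\Big(1-\sqrt{3\,\mathbb P(B^c\mid\mathcal F)}\Big)_+\ge r_n(C'')\Big(1-\sqrt{3\,\mathbb P(B^c\mid\mathcal F)}\Big).$$
We take expectations and use Jensen's inequality and $r_n(C'')\ge(1-\alpha)r_n(C')$. This gives
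$$e_{n,\delta}^2\ge(1-4\alpha)\,r_n(C').$$
Lemma 4.1 and the supremum over $C$ now yield
$$e_{n,\delta}^2\ge(1-4k^{-1/4})\rho_n-ck\nu^{-2\mu-\theta}.$$
Choose $k=\lceil\nu^{4\theta/5}\rceil$ and apply Lemma 3.1(c). ∎

Combining Theorems 3.1, 3.2 and 4.1, we arrive at the main result.

**Corollary 4.1.** *Let (2.1) and (2.2) hold. Let $n\to\infty$, $\delta\to0$ and $\varepsilon\to0$, with $\varepsilon\ge1/h$. Then for all fixed $\mu,R>0$ the method of Section 3.3 satisfies*
$$\sup_{x\in X_\mu^R}\mathbf E\|\hat x-x\|^2\ \sim\ e_{n,\delta}^2\ \sim\ \rho_n(\mu,R,\delta).$$
*Its difficulty never exceeds $n$, and its expected difficulty obeys (3.12).*

*Remark 4.1.* Fixed designs with linear estimators do not attain this bound in general. Suppose that $l_k\sim\ell k$, $n\to\infty$ and $n/n_*\to0$. Since $K_C\le C$,
$$\sum_{j>n}\lambda_j(C)\le r_n(C)\le\rho_\infty+\sum_{j>n}\lambda_j(C).$$
Moreover $\operatorname{tr}(L^{2\mu}C)\ge\sum_kl_k^{2\mu}\lambda_k(C)$, and every decreasing sequence of finite support is a mixture of flat ones. As $\rho_\infty=o(n^{-2\mu})$, it follows that
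$$e_{n,\delta}^2\sim R^2\max_{m>n}\frac{m-n}{\sum_{k\le m}l_k^{2\mu}}\sim\Big(\frac{2\mu}{2\mu+1}\Big)^{2\mu}R^2l_n^{-2\mu}.$$
This is the noise-free value of Novak (1992) for linear randomized methods. By contrast, $\Delta_{n,\delta}^2\ge R^2l_{n+1}^{-2\mu}$, because $GA$ vanishes on a nonzero element of $V_{n+1}$.

## 5. Application to Abel's equation

We first evaluate $\rho_n$ when $A^*A$ commutes with $L$. Assume that
$$A^*Af_k=\gamma_k^2f_k,\qquad \gamma_k\sim\gamma k^{-a},\qquad l_k\sim\ell k. \tag{5.1}$$
Put $\sigma_k:=\delta/\gamma_k$, $\ w_k:=l_k^\mu$, $\ R_0:=R\ell^{-\mu}$ and $m_\delta:=(\gamma R_0/\delta)^{1/(\mu+b)}$.

Pinsker (1980) describes the complete-data problem as follows. Let $t_0$ solve $\sum_kw_k^2s_k^P=R^2$, where $s_k^P:=\sigma_k^2\big((t_0w_k)^{-1}-1\big)_+$. Then the filter $(1-t_0w_k)_+$ has maximal risk $\sum_k\sigma_k^2(1-t_0w_k)_+$. This equals $r_\infty(C^P)$ for $C^P:=\operatorname{diag}(s_k^P)$, and hence equals $\rho_\infty$. Let $n_P$ be the rank of the filter. Passing from sums to integrals gives
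$$n_P\sim\Big(\frac{(\mu+2b)(2\mu+2b)}{\mu}\Big)^{\frac1{2\mu+2b}}m_\delta,\qquad \rho_\infty\sim\frac{\mu\,\delta^2n_P^{2b}}{2b(\mu+2b)\gamma^2}. \tag{5.2}$$

For a finite budget we need the function
$$\psi(\tau,v,\eta):=\sup_{s>0}\Big\{\min\Big(s,\ \eta+\frac{sv}{s+v}\Big)-\tau^2s\Big\}.$$
It vanishes for $\tau\ge1$. For $\tau<1$, put $s_0=\frac12\big(\eta+\sqrt{\eta^2+4\eta v}\big)$. Then $\psi=\eta+v(1-\tau)^2$ if $v(1-\tau)\ge\tau s_0$, and $\psi=(1-\tau^2)s_0$ otherwise.

**Proposition 5.1.** *Let (5.1) hold, and let $\delta\to0$ and $n\to\infty$.*

*(a) If $n/m_\delta\to\kappa\in(0,\infty)$, then $e_{n,\delta}^2\sim R_0^2m_\delta^{-2\mu}\Psi(\kappa)$, where*
$$\Psi(\kappa):=\sup_{\eta\ge0}\ \inf_{t>0}\Big\{t^2-\kappa\eta+\int_0^\infty\psi(tz^\mu,z^{2a},\eta)\,dz\Big\}.$$

*(b) We have $e_{n,\delta}\sim e_{\infty,\delta}$ if and only if $\liminf n/n_P\ge1$.*

*Proof.* By Corollary 4.1 it suffices to study $\rho_n$.

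(a) The function $r_n$ is concave. By (3.1) it is invariant under the sign changes $f_k\mapsto\pm f_k$. Averaging over these, we may restrict (2.5) to $C=\operatorname{diag}(s_k)$. Then $K_C$ has the eigenvalues $\chi_k=s_k^2/(s_k+\sigma_k^2)$. The sum of the $n$ largest ones equals
$$\min_{\eta\ge0}\Big\{n\eta+\sum_k(\chi_k-\eta)_+\Big\},$$
and the minimum is attained at $\eta=\lambda_{n+1}(K_C)\le cn^{-2\mu-1}$. For fixed $\eta$, the term $s_k-(\chi_k-\eta)_+$ is concave in $s_k$. Lagrange duality for the constraint $\sum_kw_k^2s_k\le R^2$ therefore gives
$$\rho_n=\sup_{\eta\ge0}\ \inf_{t>0}\Big\{R^2t^2-n\eta+\sum_k\psi(tw_k,\sigma_k^2,\eta)\Big\},$$
where $\eta$ may be confined to any interval containing $[0,cn^{-2\mu-1}]$.

Replace $t$ by $t(\ell m_\delta)^{-\mu}$ and $\eta$ by $\eta R_0^2m_\delta^{-2\mu-1}$, and divide by $R_0^2m_\delta^{-2\mu}$. Since $\psi$ is homogeneous of degree one in $(v,\eta)$, the sum becomes a Riemann sum for the integral in $\Psi$. It converges locally uniformly in $t>0$ and $\eta\ge0$.

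The rescaled $\eta$ may be confined to any sufficiently large bounded interval. The rescaled $t$ may then be confined to a compact subset of $(0,\infty)$. Indeed, the term $t^2$ excludes large values, and the bound $\psi(\tau,v,\eta)\ge v(1-\tau)_+^2$ excludes small ones. This proves (a).

(b) For $n\ge n_P$, Pinsker's filter shows that $\rho_n=\rho_\infty$. By Lemma 3.1(b), the condition $\liminf n/n_P\ge1$ is therefore sufficient.

Conversely, suppose that $n\le(1-4\alpha)n_P$ along a subsequence, with $\alpha>0$. The nonzero eigenvalues of $K_{C^P}$ are $\sigma_k^2(1-t_0w_k)^2/(t_0w_k)$, $k\le n_P$. Those with $\alpha n_P\le k\le(1-\alpha)n_P$ are at least $c_\alpha\delta^2n_P^{2a}$, for some $c_\alpha>0$. For small $\delta$, at least $\alpha n_P$ of them are not among the $n$ largest. Lemma 3.1(a) and (5.2) then give $\rho_n\ge r_n(C^P)\ge(1+c'_\alpha)\rho_\infty$ with $c'_\alpha>0$. ∎

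Now let $X=Y=L_2(0,1)$ and consider Abel's operator
$$Ax(t)=\frac1\pi\int_t^1\frac{x(\tau)}{\sqrt{\tau-t}}\,d\tau,$$
with the scale generated by $L=(A^*A)^{-1}$. For $\mu=1$, Mathé and Pereverzev (1999) obtained a risk $O(\delta)$ from $O(\delta^{-1/2})$ histogram bins. Their Remark 5.1 leaves the optimal difficulty undetermined.

The singular values of the Riemann–Liouville operator of order $\alpha$ on $(0,1)$ are asymptotic to $(\pi k)^{-\alpha}$, see Dostanić (1993) and Vu Kim Tuan and Gorenflo (1994). Our $A$ is $\pi^{-1/2}$ times the adjoint of this operator for $\alpha=1/2$. Hence (2.1), (2.2) and (5.1) hold with $a=1/2$, $\gamma=1/\pi$ and $\ell=\pi^2$. Inserting $\mu=1$ into (5.2), and using Proposition 5.1 and Corollary 4.1, we obtain the following.

**Theorem 5.1.** *Consider Abel's equation under Gaussian white noise, with $x=A^*Ag$ and $\|g\|\le R$. Let $\delta\to0$ and $n\to\infty$. Then*
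$$e_{\infty,\delta}^2\sim\frac{R\,\delta}{\sqrt3\,\pi}.$$
*This risk is asymptotically attainable with at most $n$ observations if and only if*
$$\liminf\ n\,\Big(\frac{\pi^3\delta}{2\sqrt3\,R}\Big)^{1/2}\ge1 .$$
*In that case the method of Section 3.3 with $\varepsilon=1/h$ attains it, without knowledge of $R$ or of the smoothness.*

## References

[1] E. Belitser. Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286, 2015.

[2] G. Blanchard, M. Hoffmann, and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12:3204–3231, 2018.

[3] L. Cavalier and A. B. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, 123:323–354, 2002.

[4] M. R. Dostanić. Asymptotic behavior of the singular values of fractional integral operators. *J. Math. Anal. Appl.*, 175:380–391, 1993.

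[5] D. A. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.*, 56:1–23, 1989.

[6] S. Janson. *Gaussian Hilbert Spaces.* Cambridge Univ. Press, 1997.

[7] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 46:1603–1629, 2018.

[8] P. Mathé and S. V. Pereverzev. Optimal discretization and degrees of ill-posedness for inverse estimation in Hilbert scales in the presence of random noise. Preprint 469, WIAS, 1999.

[9] P. Mathé and S. V. Pereverzev. Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods. *SIAM J. Numer. Anal.*, 38:1999–2021, 2001.

[10] P. Mathé and S. V. Pereverzev. Regularization of some linear ill-posed problems with discretized random noisy data. *Math. Comp.*, 75:1913–1929, 2006.

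[11] P. Mathé and S. V. Pereverzev. Complexity of linear ill-posed problems in Hilbert space. *J. Complexity*, 38:50–67, 2017.

[12] E. Novak. Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity*, 8:22–36, 1992.

[13] R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52, 2024.

[14] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16:120–133, 1980.

[15] L. Plaskota. *Noisy Information and Computational Complexity.* Cambridge Univ. Press, 1996.

[16] L. L. Scharf. The SVD and reduced rank signal processing. *Signal Processing*, 25:113–133, 1991.

[17] Vu Kim Tuan and R. Gorenflo. Asymptotics of singular values of fractional integral operators. *Inverse Problems*, 10:949–955, 1994.

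[18] Y. Zhu and J. Lafferty. Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference*, 7:31–82, 2018.
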